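# Quantum Illumination Advantage for Arbitrary Target Libraries Under Limited Joint Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum illumination quadruples the error exponent for classifying a target from a known library, provided the receiver may measure the returns of all $M$ transmitted modes jointly. We determine what remains when at most $k$ are measured at a time and only classical data pass between measurements. We assume one transmitted spatial mode and at most $N_S$ mean photons per mode in each block. We take the limit of low brightness $N_S$, high background $N_B$, and transmissivity $\kappa\ll N_S/N_B$, at fixed $k$. Coherent light yields at most $\mathcal E=M\kappa N_S/N_B$ nats about the target in this limit. We prove that for every library, no choice of entangled probes, measurements and feed-forward gains more than $\sqrt{(k+1)\mathcal E/2}$ nats over coherent light on that same library. For $k\le\mathcal E$, an explicit library and receiver attain this bound within a constant factor. For radars that repeat one probe and one measurement, we also find the exact optimal error exponent for every library. It lies between one and two times the classical exponent, and both extremes occur.

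## I. Introduction

Gaussian quantum illumination (GQI), which uses two-mode squeezed vacuum probes, detects a weak target in bright noise with four times the error exponent of coherent-state illumination (CI) [1]. Zhuang found the same factor for ranging [2]. Cox, Zhuang, Shapiro and Guha extended it to an arbitrary library of known reflective targets, and left the design of the receiver open [3].

The known receivers that reach the factor of four act coherently across very many signal–idler pairs [4]–[6]. For detection, measuring one pair at a time still gives a factor of two [7]–[9]. Much less is known when there are many targets. Jeon *et al.* recently gave a pair-by-pair receiver for $K$ range bins with advantage $1+\frac12\mathrm B(K/2,1/2)$, where $\mathrm B$ is the beta function [10]. They asked for the best advantage of local measurements and suggested that feed-forward might help. Shiraiwa and Kukita showed that repeating one single-pair measurement gives no worst-case advantage for detection with an unknown return phase [11]. Their bound does not cover feed-forward or joint measurements.

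In this paper we treat every library in the model of [3], with arbitrary probes and arbitrary joint measurements on blocks of at most $k$ pairs. The transmitter uses one spatial mode, its brightness is capped in each block, and no quantum system is kept between blocks. In the limit of weak signal, high loss and high noise, we obtain three results.

1. Even with unlimited feed-forward to the transmitter and the receiver, the information gained about the target exceeds that of CI by at most $\min\{\sqrt{(k+1)\mathcal E/2},\mathcal E\}$ nats. The bound holds at finite parameters with an error term that is uniform in the library (Theorem 1). It follows that reliably identifying one of $K\to\infty$ orthogonal targets with $k=o(\ln K)$ takes as much energy as CI does, to leading order.
2. For every $k$ and every $\mathcal E\ge1$, some library attains this bound within a constant factor (Theorem 2).
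3. When the same probe and measurement are used in every block, the best error exponent is the value of an explicit convex minimization (Theorem 3). The receiver of [10] is optimal among such radars with $k=1$. For some libraries of three targets, these radars have no advantage at any fixed $k$.

The mechanism is that each idler has to serve all the spatial modes of the return. Its measurement can favor only a few directions in the space of targets, a trade-off in the spirit of Gill and Massar [12]. To handle feed-forward, we exchange coherent light for quantum probes one block at a time. The coherent light not yet exchanged leaves little uncertainty along any direction that the receiver can choose. The covariance estimate in this step is the one used in stochastic localization [13]. Our matching receiver is a block version of the hetero-homodyne receivers of [9], [10], with an idler interferometer as in [6].

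## II. Problem Setup

We use the model of [3]. The transmitter excites $M$ frequency modes of one spatial mode, and the return of each is sorted into $n$ spatial modes. Target $i\in\{1,\dots,K\}$ has transmissivity $\kappa^{(i)}\le\kappa$ and a unit vector $\vec C^{(i)}\in\mathbb C^n$ of modal coefficients. Put $c_i=\sqrt{\kappa^{(i)}/\kappa}\,\vec C^{(i)}$, so that $|c_i|\le1$. A target with vector $c$ acts independently on each frequency mode. It maps the coherent state $|\alpha\rangle$ to the state whose $P$-function is the complex Gaussian

$$\mathcal{CN}\big(\sqrt\kappa\,\alpha c,\;N_B(\mathbf I-\kappa cc^\dagger)\big).\tag1$$

The term $\kappa cc^\dagger$ is the target's thermal shadow. The target index $X$ has an arbitrary prior.

A **$k$-mode radar** works in rounds until all $M$ modes are used. In each round it chooses, as a function of its classical record,

- a number $m\le k$ of signal modes;
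- a state of these modes and an arbitrary idler system, with at most $mN_S$ signal photons on average;
- a joint measurement of the $mn$ returned modes and the idler.

It appends the outcome $Y$ to the record and discards all quantum systems. We write $I_R$ for the mutual information, in nats, between $X$ and the final record. We write $I_C$ for the supremum of this information when the probe is $|\sqrt{N_S}\rangle^{\otimes M}$ and the receiver is unrestricted.

Define

$$\mathcal E=\frac{M\kappa N_S}{N_B},\qquad \varepsilon=\Big[\frac{\kappa}{N_S}\Big(N_B+\frac k{N_B}\Big)\Big]^{1/3}.\tag2$$

Throughout we assume $N_S\le1\le N_B$ and $\varepsilon\le1/3$. Then

$$\frac{\kappa N_B}{N_S}\le\varepsilon^3,\qquad \frac{k\kappa}{N_BN_S}\le\varepsilon^3,\qquad k\kappa^2\le\varepsilon^6.\tag3$$

All constants in $O(\cdot)$ are universal. The **illumination limit** means

$$N_S\to0,\qquad N_B\to\infty,\qquad \kappa N_B/N_S\to0,\tag4$$

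with $k$ and the $c_i$ fixed. It includes the regime of [3], and it forces $\varepsilon\to0$.

Our benchmark is the Gaussian observation $Z_\lambda\sim\mathcal{CN}(\sqrt\lambda\,c_X,\mathbf I)$, with information $J(\lambda)=I(X;Z_\lambda)$. Two such observations with independent noises are equivalent to one whose strength is the sum of theirs. For any prior, with $u=c_X-\mathbb Ec_X$,

$$\lambda\,\mathbb E|u|^2-32\lambda^2\le J(\lambda)\le\lambda\,\mathbb E|u|^2.\tag5$$

Indeed, $\lambda\mathbb E|u|^2-J(\lambda)$ is the relative entropy of the law of $Z_\lambda$ from $\mathcal{CN}(\sqrt\lambda\,\mathbb Ec_X,\mathbf I)$. It is at most the order-two Rényi divergence $\ln\mathbb E\exp(2\lambda\operatorname{Re}u^\dagger u')$, where $u'$ is an independent copy of $u$. Hoeffding's lemma bounds this by $32\lambda^2$. Information is subadditive over observations that are independent given $X$, so (5) also shows that $J$ is 1-Lipschitz.

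The benchmark describes CI accurately:

$$J(\mathcal E)-(2\varepsilon+N_B^{-1})\mathcal E\le I_C\le J(\mathcal E)+3\varepsilon\mathcal E.\tag6$$

To prove this, let $W_\pm\sim\mathcal{CN}(0,\varepsilon\mathbf I\pm\kappa c_Xc_X^\dagger)$. Given $X$, its relative entropy from $\mathcal{CN}(0,\varepsilon\mathbf I)$ is at most $\kappa^2/\varepsilon^2$. Thus $M$ samples of $W_\pm$ carry at most $\varepsilon\mathcal E$ nats.

A receiver learns no more than the $M$ amplitudes drawn from (1) reveal. After division by $\sqrt{N_B}$, each amplitude is $W_-$ plus an independent $\mathcal{CN}(\sqrt{\mathcal E/M}\,c_X,(1-\varepsilon)\mathbf I)$ vector. Hence $I_C\le J(\mathcal E/(1-\varepsilon))+\varepsilon\mathcal E$. Conversely, adding $W_+$ to each heterodyne output, scaled in the same way, makes its noise white. Hence $J(\mathcal E/(1+\varepsilon+N_B^{-1}))\le I_C+\varepsilon\mathcal E$. The Lipschitz property now gives (6).

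## III. State of the Sorted Modes and the Idlers

### A. Arbitrary probes

Fix one round with $m$ modes, and set

$$\delta=\frac{m\kappa N_S}{N_B},\qquad t=\frac\varepsilon k,\qquad s=\frac{\kappa}{(1-t)N_B},\qquad \mu=\kappa+s.\tag7$$

By (3), $\delta\le\varepsilon^3$, $s\le t/4$ and $\mu\le3\kappa$. The channel can be realized in four steps.

1. Tap off a fraction $t$ of each signal mode. Set $F=1$ if the tapped light contains a photon, and $F=0$ otherwise.
2. Heterodyne the remaining signal, obtaining $x\in\mathbb C^m$.
3. Draw an $m\times n$ matrix $G$ with independent rows, the $j$th having law $\mathcal{CN}(\sqrt s\,x_jc,\mathbf I-\mu cc^\dagger)$.
4. Output coherent states with amplitudes $\sqrt{N_B}\,G$.

These steps reproduce (1) on coherent states, and hence on all inputs. The tap will let us control probes that are occasionally very bright. Taking $\mu=s$ instead gives the shadow-free model of [2], [10], and the one-round bounds below hold there unchanged.

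Only step 3 depends on the target. For upper bounds we may replace $Y$ by the more informative observation $\widetilde Y=(F,Fx,G,Y)$. Let $\mathbb E_0$ denote expectation when $c=0$, and put $\hat x=\mathbb E_0[x\mid\widetilde Y]$.

When $c=0$, the matrix $G$ is standard complex Gaussian and independent of $(F,x)$ and the idler. Given $G$, the outcomes $F$ and $Y$ then come from measurements on the tapped light and the idler alone. They leave the remaining signal in some quantum state, and heterodyning any state gives covariance at least $\mathbf I$. On $F=1$ we have $\hat x=x$. Therefore

$$\mathbb E_0[\hat x\hat x^\dagger\mid G]\preceq\Gamma:=\mathbb E_0[xx^\dagger]-\Pr(F=0)\,\mathbf I.\tag8$$

If the probe has $\bar n\le mN_S$ signal photons on average, then $\Pr(F=1)\le t\bar n$. So $\operatorname{tr}\Gamma\le(1-t+mt)\bar n$, and $s\operatorname{tr}\Gamma\le(1+2\varepsilon)\delta$.

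The sensitivity of the round to a change $u\in\mathbb C^n$ of the target will be measured by

$$g_u=2\sqrt s\,\operatorname{Re}(\hat x^\dagger G\bar u),\qquad q(u)=\tfrac12\mathbb E_0g_u^2.\tag9$$

For a random vector $u$ and a standard complex Gaussian $m\times n$ matrix $G$, define

$$B=G\,\mathbb E[\bar u\bar u^{\mathsf T}]\,G^{\mathsf T},\qquad \beta_m(u)=\frac1m\mathbb E\|B\|_1,\tag{10}$$

where $\|\cdot\|_p$ is the Schatten norm. We claim that

$$\mathbb E\,q(u)\le(1+2\varepsilon)\,\delta\,\big[\mathbb E|u|^2+\beta_m(u)\big].\tag{11}$$

First replace $(G,\hat x)$ by $(VG,V\hat x)$, where $V$ is an independent Haar unitary. This leaves $g_u$ unchanged. Since $VG$ is standard Gaussian and independent of $V$, (8) now holds with $(\operatorname{tr}\Gamma/m)\mathbf I$ in place of $\Gamma$. Averaging over $u$ alone gives

$$\tfrac12\mathbb E_ug_u^2=s\,\hat x^\dagger G\,\mathbb E[\bar u\bar u^\dagger]\,G^\dagger\hat x+s\operatorname{Re}\big(\hat x^\dagger B\bar{\hat x}\big).$$

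The symmetric matrix $B$ has a Takagi factorization $B=UDU^{\mathsf T}$, with $U$ unitary and $D$ the diagonal matrix of singular values. Thus $|\hat x^\dagger B\bar{\hat x}|\le\hat x^\dagger UDU^\dagger\hat x$. Applying (8) to the two positive forms, and then averaging over $G$, proves (11).

The term $\beta_m$ will account for the entire quantum advantage. It satisfies

$$\beta_m(u)\le\min\Big\{\mathbb E|u|^2,\ \sqrt{m+1}\,\big\|\mathbb E[uu^{\mathsf T}]\big\|_2\Big\}.\tag{12}$$

The first bound is the triangle inequality. The second follows from $\|B\|_1\le\sqrt m\|B\|_2$ and Wick's formula, which gives $\mathbb E\|B\|_2^2=m(m+1)\|\mathbb E[uu^{\mathsf T}]\|_2^2$.

### B. Two-mode squeezed probes

Now send $k$ two-mode squeezed vacua of brightness $N_S$ and heterodyne the return. In this subsection, $G$ is the $k\times n$ matrix of outcomes divided by $\sqrt{N_B+1}$. Its rows are independent with law $\mathcal{CN}(0,\mathbf I-\nu cc^\dagger)$, where $\nu=\kappa(N_B-N_S)/(N_B+1)$.

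Gaussian conditioning, as in [5], leaves the idlers in a product of displaced thermal states. Their common thermal photon number is at most $N_S$, and their displacement vector is

$$a_c\,\overline{G\bar c},\qquad a_c=\frac{\sqrt{\kappa N_S(N_S+1)/(N_B+1)}}{1-\nu|c|^2}.$$

Choose a unitary $U$ as a function of $G$ and possibly of a recorded random seed. Pass the idlers through the interferometer $U^{\mathsf T}$ and homodyne their real quadratures. The output has law

$$h\sim\mathcal N\big(a_c\operatorname{Re}(U^\dagger G\bar c),\ \sigma_c^2\mathbf I\big).\tag{13}$$

In the limit (4), $\nu\to0$, $\sigma_c^2\to1/4$ and $a_c^2N_B/(\kappa N_S)\to1$.

For standard Gaussian $G$, put $Q_U(u)=\frac2k\mathbb E|\operatorname{Re}(U^\dagger G\bar u)|^2$. For a random vector $u$,

$$\mathbb E\,Q_U(u)=\mathbb E|u|^2+\frac1k\mathbb E\operatorname{Re}\operatorname{tr}(U^\dagger B\bar U)\le\mathbb E|u|^2+\beta_k(u),\tag{14}$$

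with equality when $U$ is a Takagi factor of $B$.

## IV. Perturbative Analysis of the Information and the Chernoff Exponents

### A. One round

Return to the setting of Section III-A. Let $\Lambda_c$ be the likelihood ratio of $G$ given $x$, for target $c$ against $c=0$. Put $L_c=2\sqrt s\operatorname{Re}(x^\dagger G\bar c)$, $\eta=2s|x|^2|c|^2$ and $\mu_c=\mu|c|^2$. Conditionally on $(F,x)$, the variable $L_c$ is $\mathcal N(0,\eta)$ under $\mathbb E_0$, and Gaussian integration gives

$$\mathbb E_0\Lambda_c=1,\qquad \mathbb E_0\Lambda_cL_c=\eta,\qquad \mathbb E_0\Lambda_c^2=(1-\mu_c^2)^{-m}e^{\eta/(1+\mu_c)}.$$

Since $m\mu^2\le1/2$, it follows that

$$\mathbb E_0\big[(\Lambda_c-1-L_c)^2+L_c^4\mid F,x\big]\le(2m\mu^2+4\eta^2)e^\eta.$$

Write $\mathbb E_0'$ for expectation restricted to the event $F=0$. Let $p_j$ be the probability that the probe has $j$ signal photons. On $F=0$, the law of $|x|^2$ is a mixture of $\mathrm{Gamma}(j+m)$ laws with weights $p_j(1-t)^j$. We have $(1-t)/(1-2s)\le e^{-t/2}$ and $(1-2s)^{-m-2}=O(1)$. Hence $\mathbb E_0'e^{2s|x|^2}=O(1)$, and

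$$\mathbb E_0'|x|^4e^{2s|x|^2}=\sum_jp_j(1-t)^j\frac{(j+m)(j+m+1)}{(1-2s)^{j+m+2}}=O(m^2+\bar n/t),$$

where we used $j^2e^{-tj/2}\le j/t$.

The likelihood ratio of $\widetilde Y$ is $\ell_c=\mathbb E_0[\Lambda_c\mid\widetilde Y]$, and $g_c=\mathbb E_0[L_c\mid\widetilde Y]$. Write $\ell_c=1+g_c+r_c$. Conditional Jensen's inequality and (3) give

$$\mathbb E_0'[r_c^2+g_c^4]=O\big(m\kappa^2+s^2m^2+s^2\bar n/t\big)=O(\varepsilon^2\delta).\tag{15}$$

Also $\mathbb E_0g_c^2=O(\delta)$, by (11) and (12). Let $\omega(z)=\min\{z^2,|z|^3\}$, so that $\omega(g+r)\le8|g|^3+4r^2$. By Cauchy–Schwarz, for any two targets $c,c'$,

$$\mathbb E_0'\big[\omega(\ell_c-1)+|g_cr_{c'}|+r_c^2\big]=O(\varepsilon\delta).\tag{16}$$

By convexity, the moment bounds also hold when $\ell_c,g_c,r_c$ are replaced by their averages over a prior. So does (16).

*Information.* Take any prior, and put $u=c_X-\mathbb Ec_X$. With $\phi(z)=z\ln z-z+1$,

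$$I(X;\widetilde Y)=\mathbb E_0\big[\mathbb E_X\phi(\ell_{c_X})-\phi(\mathbb E_X\ell_{c_X})\big].$$

For $z\ge-1$ we have $\phi(1+z)=z^2/2+O(\omega(z))$. By (16), the event $F=0$ contributes $\frac12\mathbb E_u\mathbb E_0'g_u^2+O(\varepsilon\delta)$.

On $F=1$, the vector $x$ is known and $Y$ adds nothing to $G$. Compare the law of $G$ with the white Gaussian law of mean $\sqrt s\,x(\mathbb Ec_X)^{\mathsf T}$. This bounds the information given $x$ by $s|x|^2\mathbb E|u|^2+m\mu^2$. The first term equals $\frac12\mathbb E_u\mathbb E_0[g_u^2\mid F=1,x]$, and the second is $O(\varepsilon\delta)$. Adding the two events,

$$I(X;Y)\le\mathbb E\,q(u)+O(\varepsilon\delta).\tag{17}$$

*Chernoff information.* For $0\le a\le1$,

$$1-\mathbb E_0\ell_c^a\ell_{c'}^{1-a}=\mathbb E_0\big[a\ell_c+(1-a)\ell_{c'}-\ell_c^a\ell_{c'}^{1-a}\big].$$

The bracket is at most $\frac18(\ell_c-\ell_{c'})^2+O(\omega(\ell_c-1)+\omega(\ell_{c'}-1))$. This is Taylor's theorem if both ratios lie in $[\frac12,\frac32]$, and otherwise it follows by bounding the bracket by the larger ratio. So $F=0$ contributes at most $\frac18\mathbb E_0'g_{c-c'}^2+O(\varepsilon\delta)$.

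On $F=1$, the Chernoff formula for two Gaussians bounds the contribution given $x$ by $s|x|^2|c-c'|^2/(4(1-\mu))+m\mu^2$. Its first term is $\frac18\mathbb E_0[g_{c-c'}^2\mid F=1,x]/(1-\mu)$. The total is at most $\frac14q(c-c')+O(\varepsilon\delta)$, which is $O(\delta)$. For sufficiently small $\varepsilon$, the Chernoff information $\mathcal C$ between the two laws of $Y$ therefore obeys

$$\mathcal C(c,c')\le\tfrac14q(c-c')+O(\varepsilon\delta).\tag{18}$$

### B. Many rounds with feed-forward

Let $\mathcal R_r$ be the record after round $r$, and let $\lambda_r$ be $\kappa N_S/N_B$ times the number of modes still unused. Append empty rounds so that there are exactly $M$. Define

$$H_r=H(X\mid\mathcal R_r,Z_{\lambda_r}).$$

The observation $Z_{\lambda_r}$ has fresh noise and is never shown to the radar. Since $\lambda_0=\mathcal E$ and $\lambda_M=0$, we have $H_0-H_M=I_R-J(\mathcal E)$.

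Condition on a value of $\mathcal R_{r-1}$. This fixes the probe and measurement of round $r$, and hence $q$, $\delta$ and $\lambda=\lambda_r$. Split $Z_{\lambda_{r-1}}$ into $Z_\lambda$ and an observation $Z'_\delta$ with independent noise. The conditional value of $H_{r-1}-H_r$ is then

$$I(X;Y\mid Z_\lambda)-I(X;Z'_\delta\mid Z_\lambda).$$

Apply (17) and (5) to the posterior given $Z_\lambda$, and let $u=c_X-\mathbb E[c_X\mid Z_\lambda]$. The form $q$ does not depend on $Z_\lambda$, so we may average over $Z_\lambda$ *before* applying (11). The terms $\delta\,\mathbb E|u|^2$ cancel, leaving

$$I(X;Y\mid Z_\lambda)-I(X;Z'_\delta\mid Z_\lambda)\le\delta\,\beta_m(u)+O(\varepsilon\delta).\tag{19}$$

To bound $\beta_m(u)$, view $c_X$ and $u$ as vectors in $\mathbb R^{2n}$, with covariance matrices $\Sigma$ and $\Sigma_u$. The conditional mean is at least as accurate as the best linear estimator, so

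$$\Sigma_u\preceq\Sigma(\mathbf I+2\lambda\Sigma)^{-1}.$$

The eigenvalues $\tau_j$ of $\Sigma$ sum to at most one. With $u'$ an independent copy of $u$,

$$\big\|\mathbb E[uu^{\mathsf T}]\big\|_2^2=\mathbb E\operatorname{Re}\big[(u^\dagger u')^2\big]\le\mathbb E(\operatorname{Re}u^\dagger u')^2=\|\Sigma_u\|_2^2\le\sum_j\frac{\tau_j^2}{(1+2\lambda\tau_j)^2}\le\frac1{8\lambda}.$$

By (12), $\beta_m(u)\le b(\lambda):=\min\{1,\sqrt{(k+1)/(8\lambda)}\}$, whatever the earlier outcomes were.

The function $b$ is 2-Lipschitz, so $\delta b(\lambda)\le\int_\lambda^{\lambda+\delta}b+\delta^2$. Along every record, the intervals $[\lambda_r,\lambda_{r-1}]$ tile $[0,\mathcal E]$. Averaging (19) over records and summing over rounds gives

$$I_R\le J(\mathcal E)+\int_0^{\mathcal E}b(\lambda)\,d\lambda+O(\varepsilon\mathcal E).\tag{20}$$

Together with (6), this proves our main bound.

**Theorem 1.** *Let $N_S\le1\le N_B$ and $\varepsilon\le1/3$. For every library, prior, $M$ and $k$-mode radar,*

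$$I_R\le I_C+\min\Big\{\sqrt{\tfrac12(k+1)\mathcal E},\ \mathcal E\Big\}+O\big((\varepsilon+N_B^{-1})\mathcal E\big).\tag{21}$$

For $K$ equiprobable targets and error probability $P_e$, Fano's inequality, (5) and (20) give

$$(1-P_e)\ln K-\ln2\le\mathcal E+\sqrt{\tfrac12(k+1)\mathcal E}+O(\varepsilon\mathcal E).$$

Suppose $K\to\infty$, $k=o(\ln K)$, $\varepsilon\to0$ and $N_B\to\infty$. Then vanishing error requires $\mathcal E\ge(1-o(1))\ln K$. For orthonormal $c_i$, CI with heterodyne detection meets this requirement. The normalized summed output of the true mode has mean $\sqrt{\mathcal E}$ and bounded variance, while the largest real part among the other modes is $(1+o(1))\sqrt{\ln K}$.

The restriction on $k$ is essential. For any fixed number of orthogonal targets, the receiver of [6], which acts on all $M$ idlers, has error at most $e^{-\mathcal E}$ in the low-brightness, high-noise limit.

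### C. A library that attains the bound

Let $1\le k\le\mathcal E$ and $n=\lceil9\mathcal E\rceil$. Take the $2^n$ equiprobable targets $c\in\{\pm n^{-1/2}\}^n$. Use the receiver of Section III-B, with $U$ a Takagi factor chosen as a function of $GG^{\mathsf T}$. For standard Gaussian $G$, put

$$\gamma=\beta_k(c_X)=\frac{\mathbb E\|GG^{\mathsf T}\|_1}{kn}\le1.$$

Let $A=\operatorname{Re}(U^\dagger G)$. Multiplying $G$ on the right by a real orthogonal matrix leaves $GG^{\mathsf T}$ unchanged. So for standard Gaussian $G$, the matrix $\mathbb EA^{\mathsf T}A$ is a multiple of $\mathbf I$. By (14), it equals $\frac k2(1+\gamma)\mathbf I$.

Here $a_c=a$ and $\sigma_c=\sigma$ do not depend on $c$. Form $T=(a/\sigma^2)\sum A^{\mathsf T}h$, summing over the $\lfloor M/k\rfloor$ blocks. Given the heterodyne data,

$$T\sim\mathcal N(\Phi c,\Phi),\qquad \Phi=\frac{a^2}{\sigma^2}\sum A^{\mathsf T}A.$$

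Take the limit (4) with $M\kappa N_S/N_B\to\mathcal E$. Under each target, the blocks are independent, their number diverges, and the law of $G$ tends to the standard one. Chebyshev's inequality gives $\Phi\to2(1+\gamma)\mathcal E\,\mathbf I$ in probability. So $T$ converges in total variation to an observation equivalent to $Z_{(1+\gamma)\mathcal E}$. The library is finite, so $\liminf I_R\ge J((1+\gamma)\mathcal E)$. By (6), $I_C\to J(\mathcal E)$.

To bound $\gamma$, write $GG^{\mathsf T}=\sum_jv_jv_j^{\mathsf T}$ in terms of the columns of $G$. Using their independence and phase invariance, together with $\mathbb E|v_j|^2v_jv_j^\dagger=(k+1)\mathbf I$,

$$\mathbb E\|GG^{\mathsf T}\|_2^2=nk(k+1),$$

$$\mathbb E\|GG^{\mathsf T}\|_4^4=2n(n-1)k(k+1)^2+nk(k+1)(k+2)(k+3)\le6n^2k(k+1)^2.$$

The last step uses $n\ge k$. Hölder's inequality then gives

$$\gamma\ge\frac1{kn}\frac{\big(\mathbb E\|GG^{\mathsf T}\|_2^2\big)^{3/2}}{\big(\mathbb E\|GG^{\mathsf T}\|_4^4\big)^{1/2}}\ge\sqrt{\frac{k+1}{6n}}\ge\sqrt{\frac{k+1}{60\,\mathcal E}}.$$

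The derivative $J'(\lambda)$ is the minimum mean-square error of estimating $c_X$ from $Z_\lambda$ [14]. For this library it is $1-\mathbb E\tanh(z+\sqrt z\,\zeta)$, where $z=2\lambda/n$ and $\zeta\sim\mathcal N(0,1)$. Since $\tanh$ is odd and 1-Lipschitz, $J'(\lambda)\ge1-2\lambda/n$. Hence

$$J((1+\gamma)\mathcal E)-J(\mathcal E)\ge\gamma\mathcal E\Big(1-\frac{3\mathcal E}n\Big)\ge\frac23\gamma\mathcal E\ge\frac1{12}\sqrt{(k+1)\mathcal E}.$$

If $k>\mathcal E\ge1$, use blocks of $\lfloor\mathcal E\rfloor$ modes instead. We have proved the following.

**Theorem 2.** *For every $k\ge1$ and $\mathcal E\ge1$, there are a library and a $k$-mode GQI radar without feed-forward such that, in the illumination limit with $M\kappa N_S/N_B\to\mathcal E$,*

$$\liminf\,(I_R-I_C)\ge\tfrac1{12}\min\Big\{\sqrt{(k+1)\mathcal E},\ \mathcal E\Big\}.\tag{22}$$

### D. The error exponent without feed-forward

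Fix $K\ge2$ distinct vectors $c_i$ with positive prior probabilities, and let $\mathcal D=\{c_i-c_j:i\ne j\}$. Consider radars that repeat the same probe and measurement on every block of $k$ modes. Let $\xi_k$ be the supremum of their error exponents per mode as $M\to\infty$. The outcomes are independent and identically distributed, so a radar's exponent is $\min_{i\ne j}\mathcal C(c_i,c_j)/k$.

A minimum is at most an average. By (18) and (11), every random vector $d$ with values in $\mathcal D$ therefore gives

$$\frac{4N_B}{\kappa N_S}\,\xi_k\le\mathbb E|d|^2+\beta_k(d)+O(\varepsilon).$$

For the reverse inequality, fix a rule $U$ in Section III-B. Let $f_c$ be the density of $G$, and let $\Delta$ be the difference of the means (13) for $c$ and $c'$. One minus the Bhattacharyya coefficient of a block is at least

$$\int\sqrt{f_cf_{c'}}\,\Big[1-\exp\Big(-\frac{|\Delta|^2}{4(\sigma_c^2+\sigma_{c'}^2)}\Big)\Big]dG,$$

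averaged over the seed. This is also a lower bound on $\mathcal C(c,c')$. Fatou's lemma yields

$$\liminf\frac{4N_B}{\kappa N_S}\,\xi_k\ge\sup_U\min_{d\in\mathcal D}Q_U(d).$$

Because rules may be randomized, the vectors $(Q_U(d))_{d\in\mathcal D}$ form a bounded convex set. By the minimax theorem, the right side equals the minimum over laws of $d$ of $\sup_U\mathbb E\,Q_U(d)$. Equation (14) evaluates this supremum, and the two bounds meet.

**Theorem 3.** *For every fixed $k$ and library of distinct targets, the best exponent of radars that repeat one $k$-mode probe and measurement satisfies, in the illumination limit,*

$$\lim\frac{4N_B}{\kappa N_S}\,\xi_k=\min_d\big[\mathbb E|d|^2+\beta_k(d)\big],\tag{23}$$

*where $d$ ranges over random vectors in $\mathcal D$. GQI with the receivers of Section III-B approaches this value.*

In the same normalization, [3] finds the CI exponent $\xi_C$ to be $\min_{\mathcal D}|d|^2$, and the unrestricted GQI exponent to be four times as large. By (12), the limiting ratio $\xi_k/\xi_C$ lies in $[1,2]$. For two targets it equals 2. For the three targets $c$, $e^{2\pi i/3}c$ and $e^{4\pi i/3}c$, a uniform $d$ has $\mathbb E[dd^{\mathsf T}]=0$. The ratio is then 1 for every $k$, by the phase cancellation that also underlies [11].

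For $K$ orthonormal targets, which we may take to be the coordinate vectors, convexity and symmetry make the uniform $d$ optimal. Then $|d|^2=2$, and $\mathbb E[dd^{\mathsf T}]$ is $2/(K-1)$ times a real projector of rank $K-1$. For $k=1$ the ratio is therefore $1+\mathbb E|S|/(K-1)$, where $S$ is a sum of $K-1$ squares of independent standard complex Gaussians.

The law of $S$ is rotation invariant, and $\operatorname{Im}S$ is the inner product of two independent standard Gaussian vectors in $\mathbb R^{K-1}$. Hence $\mathbb E|S|=\frac\pi2\mathbb E|\operatorname{Im}S|=\sqrt\pi\,\Gamma(\frac K2)/\Gamma(\frac{K-1}2)$, and

$$\lim\frac{\xi_1}{\xi_C}=1+\frac12\mathrm B\Big(\frac K2,\frac12\Big).\tag{24}$$

This is the advantage achieved in [10]. No other repeated single-pair probe and measurement improves on it in the illumination limit.

## V. Conclusion

For a single-beam radar that measures $k$ modes at a time, the largest information gain over coherent light is of order $\min\{\sqrt{k\mathcal E},\mathcal E\}$ in the illumination limit, for $\mathcal E\ge1$. A gain proportional to the signal energy therefore requires the block size to grow in proportion to $\mathcal E$, whatever the probe and feed-forward rule. When one probe and measurement are repeated, (23) replaces the library-independent factor of four by a factor between one and two, set by the geometry of the library.

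The sharp constant in (21) and the best error exponent with feed-forward remain open. Our bounds do not cover transmitters with several spatial modes, receivers that carry a quantum state between blocks, or blocks of order $N_BN_S/\kappa$ modes and larger.

## References

[1] S.-H. Tan *et al.*, "Quantum illumination with Gaussian states," *Phys. Rev. Lett.* 101, 253601 (2008).

[2] Q. Zhuang, "Quantum ranging with Gaussian entanglement," *Phys. Rev. Lett.* 126, 240501 (2021).

[3] A. Cox, Q. Zhuang, J. H. Shapiro, and S. Guha, "Quantum illumination advantage for classification among an arbitrary library of targets," arXiv:2408.13489 (2024).

[4] Q. Zhuang, Z. Zhang, and J. H. Shapiro, "Optimum mixed-state discrimination for noisy entanglement-enhanced sensing," *Phys. Rev. Lett.* 118, 040801 (2017).

[5] H. Shi, B. Zhang, and Q. Zhuang, "Fulfilling entanglement's optimal advantage via converting correlation to coherence," arXiv:2207.06609 (2022).

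[6] P. Liao and Q. Zhuang, "Noisy entanglement testing for ranging and communication," *Phys. Rev. Applied* 22, 024007 (2024).

[7] S. Guha and B. I. Erkmen, "Gaussian-state quantum-illumination receivers for target detection," *Phys. Rev. A* 80, 052310 (2009).

[8] M. Sanz, U. Las Heras, J. J. García-Ripoll, E. Solano, and R. Di Candia, "Quantum estimation methods for quantum illumination," *Phys. Rev. Lett.* 118, 070803 (2017).

[9] M. Reichert, Q. Zhuang, J. H. Shapiro, and R. Di Candia, "Quantum illumination with a hetero-homodyne receiver and sequential detection," *Phys. Rev. Applied* 20, 014030 (2023).

[10] S. Jeon *et al.*, "Quantum target ranging with hetero-homodyne detection," arXiv:2604.06669 (2026).

[11] K. Shiraiwa and S. Kukita, "Limits of independent and identical measurements for quantum illumination with an unknown return phase," arXiv:2608.13997 (2026).

[12] R. D. Gill and S. Massar, "State estimation for large ensembles," *Phys. Rev. A* 61, 042312 (2000).

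[13] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory* 68, 7423 (2022).

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory* 51, 1261 (2005).
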